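\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tq}{\tilde{q}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Event-Triggered versus Sampled-Data Source Seeking for\\ Nonholonomic Systems: Optimal Exponents for a Brownian Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how many control updates a nonholonomic vehicle needs to follow a source that moves as a Brownian motion. The vehicle is a driftless system with bounded smooth coefficients and a uniform degree of nonholonomy $r$. All its inputs pass through a zero-order hold, and it measures only the noise-free value of an unknown strongly concave map of its full configuration. Without a speed limit, the least mean-square error at a large mean update rate $R$ has order $R^{-1}$ under event-triggered control and order $R^{-r/(2r-1)}$ under periodic sampling. The constant-factor advantage found by {\AA}str\"om and Bernhardsson thus becomes unbounded exactly when $r\ge2$. The gain comes from clustering the updates. A prescribed clustered schedule also attains it, whereas a small dwell time $h$ forces an error of order at least $h^{r/(2r-1)}$, even if the future of the source is known. For $r=2$ we also find the optimal order under a speed limit. For the unicycle with an isotropic quadratic pose map, the least error of causal controllers with dwell time $h$ is asymptotic to $(3h^2/4)^{1/3}$ as $h\to0$, and periodic scalar measurements suffice to attain it.
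\end{abstract}

\section{INTRODUCTION}

When a controller shares a network with other devices, each new value sent to an actuator has a price. Event-triggered (ET) control lowers the total by holding the input until a monitored condition calls for a change \cite{HJT,Tab}. The natural test of such a design is a comparison with the best periodic controller that updates equally often.

{\AA}str\"om and Bernhardsson \cite{AB} made this comparison for a scalar integrator driven by Brownian motion. Level triggering divides the mean-square error by three, and both errors are inversely proportional to the update rate. For Brownian integrators of higher dimension the ratio is again independent of the rate, and some level triggers even lose to periodic sampling \cite{MA}. For the $\ell_2$ gain of linear systems, a no-improvement theorem is proved in \cite{AH}.

Source seeking control (SSC) steers a vehicle to the maximum of an unknown signal without position measurements \cite{CK,ZAGSK}. Building on ET extremum seeking \cite{ROHDK}, Rodrigues, Oliveira and Krsti\'c \cite{ROK} proposed an ET-SSC for a unicycle whose signal depends on both position and heading. Their stated aims were to permit long inter-sampling times and to overcome the limitations of sampled-data implementations. Their later design \cite{ROK2}, for quadratic maps of the position, has a dwell time independent of the probing frequency. Abdelgalil and Poveda \cite{AP} proved semi-global practical stability for hybrid ET extremum seekers. These works consider a fixed optimum and keep a continuous dither running between events. They leave open whether ET-SSC beats the \emph{best} periodic seeker, and what long inter-sampling times cost.

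In this paper we answer both questions for a Brownian source, counting every change of the input, including those made for probing. Consider a driftless vehicle with uniform degree of nonholonomy $r$, no speed limit, and a noise-free, strongly concave signal that depends on its whole configuration (Assumptions~\ref{a1} and~\ref{a2}). For a large mean update rate $R$ and a small dwell time $h$, we prove that the least mean-square error has order
\[
R^{-1}+h^{r/(2r-1)}.
\]
Periodic sampling has $h=1/R$, so it has a worse exponent whenever $r\ge2$. The lower bound holds even for controllers that know the future. The upper bound is attained, from any initial condition, by an ET-SSC that only compares signal values. A fixed schedule of bursts attains the same order, so the unbounded part of the gain is due to uneven spacing of the updates. For $r=2$ we also determine the effect of a speed limit. For the unicycle and the map of \cite{ROK} we find the sharp constant in the dwell-time term.

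Several ingredients come from earlier work. Our controller is a direct search \cite{KLT} along commutator motions \cite{Jean}; search-based hybrid seekers appear in \cite{MST}. The cost of following a known smooth nonadmissible curve is studied in motion planning complexity \cite{BG,JP,MP}. Our geometric estimate adapts the iterated-integral method of rough path theory \cite{FV,Lyons}. The sharp constant uses the classical reflecting-band solution of ergodic singular control \cite{Kar}, and scaling laws for Brownian tracking with prescribed intervention costs are given in \cite{CRT}. Here no intervention cost is prescribed. The task is to show that the hold and the nonholonomic constraint create one, and to compute it.

\section{PROBLEM FORMULATION}

We consider the vehicle
\begin{align}
\dot q=X(q)u=\sum_{i=1}^m u_iX_i(q),\qquad q\in\R^n,\quad u\in\R^m. \label{sys}
\end{align}
Let $D^j(q)$ be the span at $q$ of the iterated Lie brackets of the $X_i$ of length at most $j$. The $X_i$ have length one, and $D^0=\{0\}$. Norms are Euclidean, and $e_i$ are the coordinate vectors.

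\begin{assum}\label{a1}
The matrix $X$ and each of its derivatives are bounded, and $X^\top X$ is uniformly positive definite. There are $r\ge1$ and $c_0>0$ such that:
\begin{enumerate}
\item for all $q,\nu\in\R^n$, some bracket $Y$ of length at most $r$ satisfies $|\nu^\top Y(q)|\ge c_0|\nu|$;
\item $D^{r-1}(q)\ne\R^n$ for all $q$, and the orthogonal projector onto $D^{r-1}(q)$ is uniformly continuous in $q$.
\end{enumerate}
\end{assum}

The case $r=1$ is full actuation. The unicycle
\begin{align}
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega, \label{uni}
\end{align}
with $q=(x,y,\theta)\in\R^3$ and $u=(v,\omega)$, has $r=2$.

The vehicle measures the scalar signal
\begin{align}
Q(t)=Q^\ast-f(\tq(t)),\qquad \tq(t)=q(t)-q^\ast(t),
\end{align}
where the constant $Q^\ast$, the map $f$ and the source $q^\ast$ are unknown.

\begin{assum}\label{a2}
The map $f$ is $C^2$, with $f(0)=0$, $\nabla f(0)=0$ and $\mu I_n\le\nabla^2f\le LI_n$ for some $L\ge\mu>0$. The source $q^\ast$ is a standard Brownian motion in $\R^n$. The points $q(0)$ and $q^\ast(0)$ are deterministic and arbitrary.
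\end{assum}

The map of \cite{ROK} is $f(\tq)=|\tq|^2/2$. Any other scalar noise intensity reduces to the standard one by rescaling time. Throughout, $c$ and $C$ are positive constants that may change from line to line and depend only on $X$, $\mu$ and $L$. We write $a\asymp b$ for $cb\le a\le Cb$.

\subsection{Update Budget and Performance Index}

A \emph{controller} produces random times $0=t_0<t_1<\cdots$, finitely many in each bounded interval, and holds $u$ constant between them. Let $N(T)$ count these times in $[0,T]$. The controller has \emph{budget} $(R,h,U)$ if
\begin{align}
\limsup_{T\to\infty}\frac{\E N(T)}{T}\le R,\qquad t_{k+1}-t_k\ge h,\qquad |u(t)|\le U.
\end{align}
Here $0<R<\infty$, while $h=0$ and $U=\infty$ are allowed. Its performance is
\begin{align}
J=\limsup_{T\to\infty}\frac1T\,\E\int_0^T|\tq(t)|^2dt .
\end{align}

A general controller may depend on the whole path of $q^\ast$, including its future. It is \emph{causal} if it is adapted to a filtration for which $q^\ast$ is a Brownian motion. It is a \emph{seeker} if its only measurements are the present and past values of $Q$. It is \emph{periodic} with period $h$ if all $t_k$ are multiples of $h$. A periodic controller has budget $(1/h,h,\infty)$.

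\subsection{Probing Maneuvers}

The design has three parameters: a step $\delta\in(0,1)$, a holding time $\tau>0$ and an integer $M\ge1$.

For an amplitude $a>0$, the \emph{word} of $X_i$ is the input $(a/\tau)e_i$, held for time $\tau$. The inverse of a word reverses the order and the signs of its inputs, so it retraces the path exactly. The word of $[Y,Z]$ consists of the word of $Y$, the word of $Z$, the inverse of the first and the inverse of the second. By the classical commutator formula \cite{Jean}, the word of a bracket $Y$ of length $j$ and its inverse move a point $p$ to $p\pm a^jY(p)+\cO(a^{j+1})$. The remainder is uniform in $p$ under Assumption~\ref{a1}.

A \emph{maneuver} consists of $M$ repetitions of such a word, or of its inverse, with $j\le r$ and $a=(\delta/M)^{1/j}$. Summing the $M$ displacements shows that a maneuver started at $p$ has displacement
\begin{align}
d=\pm\delta Y(p)+\cO(\delta^{1+1/r}). \label{disp}
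\end{align}
With $\bar a=(\delta/M)^{1/r}$, it stays within $C(\delta+\bar a)$ of $p$ and uses $|u|\le\bar a/\tau$.

\subsection{Event-Triggered Control Design}

\begin{definition}[ET-SSC]\label{d1}
Starting at $s_0=0$, the controller alternates two actions.
\begin{enumerate}
\item \emph{Round.} Read $Q(s_k)$ and assign this reading to the empty maneuver. For each maneuver in turn, execute it, read $Q$, and execute its inverse. Then execute a maneuver with the largest reading. Append zero inputs, at least one, so that all rounds have the same number of holds, at most $CM$. Call the final time $s_k'$.
\item \emph{Rest.} If $Q(s_k')\ge Q(s_k)+\delta^2$, skip the rest and set $s_{k+1}=s_k'$. Otherwise keep $u=0$ until the event
\begin{align}
s_{k+1}=\inf\{t>s_k':\ |Q(t)-Q(s_k')|\ge\delta^2\}. \label{trig}
\end{align}
\end{enumerate}
\end{definition}

\begin{definition}[Timed Version]\label{d2}
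The rounds are those of Definition~\ref{d1}, and every rest lasts $\tau\lceil\eta\delta^2/\tau\rceil$, where $\eta>0$ is a small constant.
\end{definition}

Neither law evaluates $X$, $f$ or $q$. Bounds on $X$ and $f$ enter only through the choice of parameters.

\section{PERFORMANCE ANALYSIS}

Theorem~\ref{t1} gives the optimal error in terms of the update rate and the dwell time.

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1} and~\ref{a2}, let $U=\infty$ and suppose that
\begin{align}
\Psi=R^{-1}+h^{r/(2r-1)} \label{psi1}
\end{align}
is below a constant depending only on $X$, $\mu$ and $L$.
\begin{enumerate}
\item Every controller with budget $(R,h,U)$, causal or not, has $J\ge c\Psi$.
\item For suitable $\delta\asymp\sqrt\Psi$, $\tau$ and $M$, the ET-SSC has budget $(R,h,U)$, has no Zeno behavior, and satisfies
\begin{align}
\E\int_0^T|\tq|^2dt\le C\left(\delta^2T+\delta|\tq(0)|^3+\delta^4\right),\qquad T\ge0. \label{fin}
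\end{align}
In particular $J\le C\Psi$. The same holds for the timed version, which can be chosen periodic with period $h$ when $h>0$.
\item If the source is fixed instead, the same ET-SSC makes finitely many updates and stops with $|\tq|\le C\delta$.
\end{enumerate}
\end{theorem}
\textit{Proof:} See Appendix~A. \hfill$\square$

Taking first $h=0$ and then $h=1/R$ gives the comparison at equal rates.

\begin{corollary}
Under Assumptions~\ref{a1} and~\ref{a2}, let $J_{\rm ET}(R)$ be the infimum of $J$ over seekers with budget $(R,0,\infty)$, and $J_{\rm per}(R)$ the infimum over periodic seekers with period $1/R$. For large $R$,
\[
J_{\rm ET}(R)\asymp R^{-1},\qquad J_{\rm per}(R)\asymp R^{-r/(2r-1)}.
\]
Thus $J_{\rm per}/J_{\rm ET}$ stays bounded as $R\to\infty$ if and only if $r=1$.
\end{corollary}

The exponent has a simple interpretation. The source travels a distance $\delta$ in time $\delta^2$. Following it in the hardest direction takes an excursion of size $\delta^{1/r}$, which lasts at least $h$. Balancing the cost $h\delta^{2/r}$ of this excursion against the lag cost $\delta^4$ gives \eqref{psi1}. The main difficulty in the lower bound is to exclude a cheaper route made of many small coordinated excursions.

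Short bursts need high speed. The next theorem accounts for this when $r=2$.

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1} and~\ref{a2} with $r=2$, Theorem~\ref{t1} also holds for finite $U$, with \eqref{psi1} replaced by
\begin{align}
\Psi=R^{-1}+h^{2/3}+U^{-1}+(RU^2)^{-2/7}. \label{psi2}
\end{align}
\end{theorem}
\textit{Proof:} See Appendix~A. \hfill$\square$

For the vehicle and the map of \cite{ROK}, the price of a dwell time has an explicit leading constant.

\begin{theorem}\label{t3}
Consider the unicycle \eqref{uni} under Assumption~\ref{a2}, with $f(\tq)=|\tq|^2/2$ and no speed limit. For small $h>0$, every causal controller with $t_{k+1}-t_k\ge h$ satisfies
\begin{align}
J\ge(1-Ch^{1/9})\,(3h^2/4)^{1/3}. \label{sharp}
\end{align}
Conversely, there are periodic seekers with period $h$, reading $Q$ only at multiples of $h$, for which $J\le(1+o(1))(3h^2/4)^{1/3}$ as $h\to0$.
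\end{theorem}
\textit{Proof:} See Appendix~B. \hfill$\square$

Hence, at a given dwell time, neither event triggering nor continuous measurement of $q$ and $q^\ast$ improves the leading term.

\section{EXAMPLES}

Suppose that a small root-mean-square error of order $\varepsilon$ is required. For the unicycle without a speed limit, the optimal rate has order $\varepsilon^{-2}$ for ET-SSC and order $\varepsilon^{-3}$ for periodic control. By Theorem~\ref{t2}, any controller needs a speed $U$ of order at least $\varepsilon^{-2}$. Given such a speed, the periodic rate keeps the order $\varepsilon^{-3}$, while the ET rate has order $\varepsilon^{-2}+\varepsilon^{-7}U^{-2}$. The saving therefore has order $\min\{(U\varepsilon^2)^2,\varepsilon^{-1}\}$.

Next consider a front-wheel-driven car with unrestricted steering angle $\phi$ and $q=(x,y,\theta,\phi)$:
\[
X_1=(\cos\phi\cos\theta,\ \cos\phi\sin\theta,\ \sin\phi,\ 0)^\top,\qquad X_2=(0,0,0,1)^\top .
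\]
The fields $X_1$, $X_2$, $[X_2,X_1]$ and $[X_1,[X_2,X_1]]$ are orthonormal, and the last is $\pm(\sin\theta,-\cos\theta,0,0)^\top$. Assumption~\ref{a1} thus holds with $r=3$. Without a speed limit, the ET rate still has order $\varepsilon^{-2}$, while the periodic rate has order $\varepsilon^{-10/3}$.

\section{CONCLUSIONS}

For the Brownian source seeking problem studied here, nonholonomy leaves the order of the necessary mean update rate unchanged when speed is unlimited, but it shortens the admissible dwell time. Periodic sampling ties these two quantities together and therefore loses a power of the accuracy. ET-SSC avoids the loss by alternating long rests with short bursts.

The results concern mean-square error in all configuration variables, exact signal measurements, and inputs that are entirely held. They do not cover maps of the position alone or architectures with a free continuous dither. The optimal order under a speed limit for $r\ge3$, and the sharp constant in $J_{\rm ET}$, are not determined here.

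\appendices
\section{Proof of Theorems~\ref{t1} and~\ref{t2}}

We first prove two deterministic lemmas, then the lower bounds, and finally the upper bounds.

\subsection{Motion under Held Inputs}

\begin{lemma}\label{l1}
Let $u$ be constant on an interval $I$, and put $\ell=|u|\,|I|$. Then $q|_I$ has length at most $C\ell$ and differs from an affine function of time by at most $C\ell^2$. For every $p\in\R^n$, the root mean square of $|q-p|$ on $I$ is at least $c\min\{\ell,1\}$.
\end{lemma}
\begin{proof}
We have $|\dot q|\asymp|u|$ and $|\ddot q|\le C|u|^2$, which gives the first two claims. An affine function with velocity $w$ has root-mean-square distance at least $|w||I|/\sqrt{12}$ from any point. The root mean square of $|q-p|$ is thus at least $c\ell-C\ell^2$. This proves the last claim when $\ell$ is at most a small constant $\ell_0$. Otherwise, divide $I$ into equal parts with $\ell\in[\ell_0/2,\ell_0]$ on each.
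\end{proof}

The usual estimates bound motion transverse to $D^{r-1}$ in terms of the total length of the path. The next lemma replaces that length by a root sum of squares, with a constant independent of the number of arcs.

\begin{lemma}\label{l2}
Let $r\ge2$, let $q$ solve \eqref{sys} on $[s,t]$, and put $p=q(s)$. Split the path into $N$ consecutive arcs. Suppose the $k$th arc has length at most $\rho_k$ and stays within $\rho_k$ of $p$. If $\rho=(\sum_k\rho_k^2)^{1/2}$ is below a small constant, then
\begin{align}
\dist\big(q(t)-p,\,D^{r-1}(p)\big)\le C\big(\rho\,|q(t)-p|+\rho^r\big). \label{geo}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: iterated integrals.} Let $\Pi=X(X^\top X)^{-1}X^\top$ and $Y_i=\Pi e_i$, $1\le i\le n$. These fields and their derivatives are bounded. They are smooth combinations of the $X_i$, so their brackets of length $j$ take values in $D^j$.

For a piecewise smooth path $\gamma$ in $\R^n$ of length $|\gamma|$, let $\Phi_\gamma$ be the end-point map of $\dot z=\Pi(z)\dot\gamma$. Define
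\[
S^0(\gamma)=1,\qquad S^j(\gamma)=\int_{t_1<\dots<t_j}d\gamma(t_1)\otimes\dots\otimes d\gamma(t_j).
\]
The tensor $e_{i_1}\otimes\dots\otimes e_{i_j}$ acts on functions as the operator $Y_{i_1}\cdots Y_{i_j}$. Let $\|g\|_l$ be the supremum of the derivatives of $g$ of orders $1,\dots,l$. Repeated integration gives $|S^l(\gamma)|\le|\gamma|^l$ and
\begin{align}
\Big|g(\Phi_\gamma z)-\sum_{j<l}S^j(\gamma)g(z)\Big|\le C\|g\|_l\,|\gamma|^l,\qquad 1\le l\le r. \label{tay}
\end{align}
We use two results of Chen \cite{Chen}. The series $S=\sum_jS^j$ is multiplicative under concatenation of paths. The degree-$j$ part of its formal logarithm is a linear combination of brackets of length $j$.

\emph{Step 2: decomposition into loops.} Since $\dot q=\Pi(q)\dot q$, the driving path $q(\cdot)-p$ takes $p$ to $q(t)$. For $k\le N$, let $\gamma_k$ go straight from $0$ to the start of the $k$th arc of this driving path, follow the arc, and return straight to $0$. Let $\gamma_{N+1}$ be the segment from $0$ to $q(t)-p$. Let $\Gamma_K$ be the concatenation of $\gamma_1,\dots,\gamma_K$, and put $z_K=\Phi_{\Gamma_K}p$, with $z_0=p$. Retraced segments cancel, so $z_{N+1}=q(t)$.

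For $1\le l\le r$,
\begin{align}
\sum_k|S^l(\gamma_k)|\le C\rho^l,\qquad
\sum_k\sup_z\Big|g(\Phi_{\gamma_k}z)-\sum_{j<l}S^j(\gamma_k)g(z)\Big|\le C\|g\|_{l+1}\rho^l. \label{loops}
\end{align}
Indeed, $|\gamma_k|\le3\rho_k$ for $k\le N$ and $|\gamma_{N+1}|\le\rho$. For $l\ge2$, use $\sum_k\rho_k^l\le\rho^l$. For $l=1$, each loop has $S^1(\gamma_k)=0$, so its remainder is bounded by \eqref{tay} with $l=2$.

\emph{Step 3: summation.} We claim that, for all $K$ and $1\le l\le r$,
\begin{align}
|S^l(\Gamma_K)|\le C\rho^l,\qquad
\Big|g(z_K)-\sum_{j<l}S^j(\Gamma_K)g(p)\Big|\le C\|g\|_{l+1}\rho^l. \label{ind}
\end{align}
Multiplicativity gives
\begin{align}
S^l(\Gamma_K)=\sum_{k\le K}\sum_{j=1}^lS^{l-j}(\Gamma_{k-1})\otimes S^j(\gamma_k). \label{chen}
\end{align}
The first bound in \eqref{ind} follows from \eqref{loops} by induction on $l$. For the second, telescoping and \eqref{loops} give
\[
g(z_K)-g(p)=\sum_{k\le K}\sum_{1\le j<l}\big(S^j(\gamma_k)g\big)(z_{k-1})+\cO(\|g\|_{l+1}\rho^l).
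\]
This settles $l=1$. For larger $l$, apply the induction hypothesis of order $l-j$ to $S^j(\gamma_k)g$, noting that
\[
\|S^j(\gamma_k)g\|_{l-j+1}\le C|S^j(\gamma_k)|\,\|g\|_{l+1}.
\]
By \eqref{loops}, the errors sum to $\cO(\|g\|_{l+1}\rho^l)$. By \eqref{chen}, the main terms sum to $\sum_{1\le j<l}S^j(\Gamma_K)g(p)$. This proves \eqref{ind}.

\emph{Step 4: conclusion.} Let $Z$ be the part of $\log S(\Gamma_{N+1})$ of degree less than $r$. Its degree-$j$ part is $\cO(\rho^j)$ by \eqref{ind}. It acts as a vector field with values in $D^{r-1}$, which is $\cO(\rho)$ together with its derivatives up to order $r$. The tensors $\sum_{j<r}Z^j/j!$ and $\sum_{j<r}S^j(\Gamma_{N+1})$ agree in degrees less than $r$, and the remaining terms are $\cO(\rho^r)$.

Let $p'$ be the image of $p$ under the time-one flow of $Z$. Taylor's formula and \eqref{ind}, applied to the coordinate functions, give $q(t)=p'+\cO(\rho^r)$. Gronwall's inequality gives $|p'-p-Z(p)|\le C\rho|Z(p)|$, and hence $|Z(p)|\le2|p'-p|$ for small $\rho$. Since $Z(p)\in D^{r-1}(p)$, \eqref{geo} follows.
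\end{proof}

\subsection{Lower Bounds}

Let $\psi$ be the largest term of $\Psi$. Put $\delta^2=\gamma\psi$ and $\epsilon=1/200$. The constant $\gamma\in(0,1)$ is chosen small first, and $\Psi$ is then assumed small.

Divide time into windows $I=[a,a+\delta^2]$. Choose a unit vector $\nu\perp D^{r-1}(q^\ast(a))$ as a Borel function of $q^\ast(a)$. Call the window \emph{adverse} if
\[
|q^\ast(a+\delta^2b)-q^\ast(a)-\delta b^2\nu|\le\epsilon\delta\qquad\text{for all }b\in[0,1].
\]
By independent increments, scaling and rotation invariance, this event has a probability $\pi_0$ that depends only on $n$. It is positive because Wiener measure has full support.

Suppose that $J\le\pi_0\epsilon^2\delta^2/3$. By Markov's inequality, the long-run expected fraction of windows with $\int_I|\tq|^2>\epsilon^2\delta^4$ is at most $\pi_0/3$. So is the fraction with more than $3R\delta^2/\pi_0$ interior updates. Hence some realization has an adverse window with neither property. We show that no such window exists, which proves $J\ge c\Psi$.

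On such a window there are times $s\in a+\delta^2[\frac14,\frac13]$ and $t\in a+\delta^2[\frac23,\frac34]$ at which $|\tq|\le4\epsilon\delta$. Put $p=q(s)$. Then $|p-q^\ast(a)|\le\delta$, and $q(t)-p$ lies within $10\epsilon\delta$ of $b\delta\nu$ for some $b\in[\frac13,\frac12]$. Uniform continuity of the projector gives, for small $\delta$,
\begin{align}
\dist\big(q(t)-p,D^{r-1}(p)\big)\ge\frac\delta4,\qquad |q(t)-p|\le\delta,\qquad \int_I|q-p|^2\le2\delta^4. \label{win}
\end{align}

\emph{Case $\psi=R^{-1}$.} If $\gamma<\pi_0/3$, the window has no interior update. By Lemma~\ref{l1} and \eqref{win}, $\ell\le C\delta$, so $q$ is within $C\delta^2$ of an affine function. Then $b\mapsto b^2$ is within $2\epsilon+C\delta$ of an affine function in $L^2[0,1]$. Its actual distance from those functions is $1/\sqrt{180}>2\epsilon$, a contradiction for small $\delta$.

\emph{Case $\psi=h^{r/(2r-1)}$.} If $r=1$, apply the preceding case with $R=1/h$, a rate bound implied by the dwell time. If $r\ge2$, then $h/\delta^2=\psi^{1-1/r}/\gamma$ is small. Divide all holding intervals into \emph{pieces} with durations in $[h,2h)$. The pieces meeting $[s,t]$ lie in $I$. Let $\sigma_k$ be the root mean square of $|q-p|$ on the $k$th such piece. Then
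\[
\sum_k\sigma_k^2\le2\delta^4/h=2\gamma^{2-1/r}\delta^{2/r}.
\]
All $\sigma_k$ are small. By Lemma~\ref{l1}, each of these arcs has length at most $C\sigma_k$, and so stays within $C\sigma_k$ of $p$. Lemma~\ref{l2} applies with $\rho\le C\sqrt\gamma\,\delta^{1/r}$. It gives $\delta/4\le C\sqrt\gamma\,\delta$, which is false for small $\gamma$.

In the two remaining cases $r=2$. Since $X(p)u\in D^1(p)$ and $X$ is Lipschitz, \eqref{win} gives
\begin{align}
\delta\le C\int_I|q-p|\,|u|\,dt. \label{area}
\end{align}

\emph{Case $\psi=U^{-1}$.} By Cauchy--Schwarz, \eqref{area} implies $\delta\le CU\delta^3=C\gamma\delta$, a contradiction.

\emph{Case $\psi=(RU^2)^{-2/7}$.} Since $R\psi\ge1$, the updates divide $I$ into at most $CR\psi$ intervals $I_k$. Put $\ell_k=|u||I_k|$, let $\sigma_k$ be the root mean square of $|q-p|$ on $I_k$, and let $F_k=\ell_k\sigma_k^2$. Then $\sum_kF_k\le2U\delta^4$. Lemma~\ref{l1} gives $\ell_k\sigma_k\le CF_k^{2/3}$ if $\ell_k\le1$, and $\ell_k\sigma_k\le CF_k$ otherwise. By \eqref{area} and H\"older's inequality,
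\[
\delta\le C\sum_k\ell_k\sigma_k\le C(R\psi)^{1/3}(U\delta^4)^{2/3}+CU\delta^4\le C(\gamma^{5/6}+\psi^{1/4})\,\delta .
\]
The last step uses $RU^2=\psi^{-7/2}$ and its consequence $U^2\le\psi^{-5/2}$. This is again a contradiction.

\subsection{Tracking Error and Update Rate}

We show that there is a constant $\eta>0$ such that, if
\begin{align}
\delta\le\eta,\qquad M\tau(\delta^2+\bar a^2)\le\eta\delta^4, \label{tune}
\end{align}
then \eqref{fin} holds and the mean update rate is at most $CM/\delta^2$.

Let $W=\sqrt f$. By Assumption~\ref{a2}, $W$ is globally Lipschitz, $W(\tq)\asymp|\tq|$ and $|\nabla f|\ge cW$. Put $W_k=W(\tq(s_k))$ and $W_k'=W(\tq(s_k'))$. Let $\E_k$ denote expectation given the past at the stopping time $s_k$. Let $\xi_k$ be the largest value of $|q^\ast(t)-q^\ast(s_k)|$ during the round. A round lasts at most $C\eta\delta^2$, so $(\E_k\xi_k^3)^{1/3}\le C\sqrt\eta\,\delta$.

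\emph{One round.} By \eqref{disp} and Assumption~\ref{a1}, some maneuver has a displacement $d$ with
\begin{align}
f(\tq(s_k)+d)\le W_k^2-c\delta W_k+C\delta^2. \label{desc}
\end{align}
Since the largest reading is selected and $W$ is Lipschitz,
\[
W_k'\le\min_dW(\tq(s_k)+d)+C\xi_k ,
\]
where the minimum runs over all maneuvers, including the empty one. By \eqref{trig}, $W_{k+1}^2\le W_k'^2+\delta^2$. Thus, for a large constant $C_1$,
\begin{align}
W_{k+1}\le\begin{cases}W_k-c\delta+C\xi_k,& W_k\ge C_1\delta,\\ W_k+\delta+C\xi_k,& W_k<C_1\delta.\end{cases} \label{step}
\end{align}
For small $\eta$, cubing and using Young's inequality gives
\begin{align}
\E_kW_{k+1}^3\le W_k^3-c\delta W_k^2+C\delta^3. \label{cube}
\end{align}

\emph{One rest.} During a rest, $f(\tq)$ has drift $\frac12\Delta f\ge n\mu/2$ and stays in an interval of length $2\delta^2$. By Dynkin's formula, the conditional mean of the remaining rest time is always at most $4\delta^2/(n\mu)$. On the other hand, if $W_k<C_1\delta$ and $\xi_k\le\delta$, then $W_k'\le C\delta$. A rest that is taken then cannot end before the source has moved by $c\delta$, so its conditional mean is at least $c\delta^2$.

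Let $B_k$ be the event that the rest is taken. If $W_k<C_1\delta$ and the rest is skipped, then $W_{k+1}^2\le W_k^2-\delta^2$, so $W_{k+1}\le W_k-\delta/(2C_1)$. Using \eqref{step} and $\delta\mathbf 1_{\{\xi_k>\delta\}}\le\xi_k$, we get, for $W_k<C_1\delta$,
\[
W_{k+1}\le W_k-c\delta+C\delta\,\mathbf 1_{B_k\cap\{\xi_k\le\delta\}}+C\xi_k .
\]
Combining this with the first line of \eqref{step}, for small $\eta$ and every $W_k$ we have
\begin{align}
\E_kW_{k+1}\le W_k-c\delta+C\delta^{-1}\E_k(s_{k+1}-s_k). \label{lin}
\end{align}

\emph{Summation.} Let $n_T$ be the number of indices $k$ with $s_k\le T$. It is at most $1+T/\tau$, and the event $\{k<n_T\}$ is known at time $s_k$. The bound on the remaining rest time gives $\E s_{n_T}\le T+C\delta^2$. Summing \eqref{lin} and \eqref{cube} over $k<n_T$ yields
\begin{align}
\E n_T\le C\Big(1+\frac{T}{\delta^2}+\frac{W_0}\delta\Big),\qquad
\E\sum_{k<n_T}W_k^2\le C\delta^2\,\E n_T+\frac{CW_0^3}{\delta}. \label{sum}
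\end{align}
The first bound gives the update rate $CM/\delta^2$.

During a round, $|\tq|\le C(W_k+\delta+\bar a+\xi_k)$. During a rest, $|\tq|^2\le C(W_k'^2+\delta^2)$. By \eqref{tune} and the bound on the mean rest time,
\[
\E_k\int_{s_k}^{s_{k+1}}|\tq|^2dt\le C\delta^2(W_k^2+\delta^2).
\]
Together with \eqref{sum}, this proves \eqref{fin}.

\emph{Timed version.} Each rest lasts between $\eta\delta^2$ and $2\eta\delta^2$. Include it in the definition of $\xi_k$. Then \eqref{step} and \eqref{cube} still hold, and $n_T\le1+T/(\eta\delta^2)$. With $\eta$ fixed, the same conclusions follow.

\emph{Fixed source.} Each skipped rest follows a decrease of $f\ge0$ by at least $\delta^2$, so a rest eventually begins. It never ends, because $Q$ is then constant. The last round lowered $f$ by less than $\delta^2$, so \eqref{desc} gives $W_k'\le W_k\le C\delta$.

\subsection{Choice of Parameters and Exclusion of Zeno Behavior}

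Set $\delta^2=A\Psi$ for a large constant $A$, and assume that $\Psi$ is small. Then $h\le\frac\eta4\delta^{4-2/r}$. Choose
\[
\tau\in\big[\tfrac\eta4\delta^{4-2/r},\ \tfrac\eta2\delta^{4-2/r}\big],
\]
and take it to be a multiple of $h$ if $h>0$. Consecutive updates are at least $\tau\ge h$ apart, and $\tau>0$ excludes Zeno behavior. The timed version updates only at multiples of $\tau$.

For Theorem~\ref{t1}, take $M=1$. Then \eqref{tune} holds, and the rate is at most $C/(A\Psi)\le R$.

For Theorem~\ref{t2}, take $M=1+\lfloor16/(\eta^2U^2\delta^5)\rfloor$. Then $|u|\le\sqrt{\delta/M}/\tau\le U$. Since $U\delta^2\ge A$, we have $M\delta\le\delta+16/(\eta A)^2\le1$. Hence $\delta^2\le\bar a^2=\delta/M$, which gives \eqref{tune}. Finally, \eqref{psi2} gives
\[
CM/\delta^2\le CR\,\big(A^{-1}+16\eta^{-2}A^{-7/2}\big)\le R .
\]
This completes both proofs. \hfill$\square$

\section{Proof of Theorem~\ref{t3}}

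Define
\[
\kappa=(\sqrt3\,h/2)^{1/3},\qquad K=\tfrac43\kappa^3=2h/\sqrt3 ,
\]
so that $\kappa^2=(3h^2/4)^{1/3}$. Both parts of the proof rest on the fact that a unit of small lateral displacement costs $K$ to leading order.

\subsection{Lower Bound}

We may assume $J<\infty$. Let $\varphi=(\theta+\theta^\ast)/2$ and define
\[
a=(x-x^\ast)\cos\varphi+(y-y^\ast)\sin\varphi,\qquad
z=-(x-x^\ast)\sin\varphi+(y-y^\ast)\cos\varphi .
\]
Put $b=\theta-\theta^\ast$ and $w=(a,b)$, so that $|\tq|^2=|w|^2+z^2$. It\^o's formula gives
\begin{align}
dz=(\beta-z/8)\,dt+d\mathcal M,\qquad \beta=v\sin(b/2)-\omega a/2, \label{ito}
\end{align}
where $\mathcal M$ is a martingale with $d\langle\mathcal M\rangle=(1+a^2/4)\,dt$.

Put $\epsilon=\kappa^{1/3}$. Call an input \emph{slow} if $|u|h\le\epsilon$, and \emph{fast} otherwise. Divide all holding intervals into pieces $I$ with $h\le|I|<2h$. This division is used only in pathwise estimates. On a piece, let $\ell=|u||I|$, let $\sigma$ be the root mean square of $|\tq|$, and let $\xi$ be the diameter of $q^\ast(I)$. Lemma~\ref{l1} gives
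\begin{align}
\min\{\ell,1\}\le C(\sigma+\xi). \label{ell}
\end{align}
For each $t\in I$, $\xi$ is at most the oscillation of $q^\ast$ within time $2h$ of $t$. Summing over the pieces that meet $[0,T]$, we get
\begin{align}
\E\sum|I|\xi^2\le Ch(T+2h). \label{osc}
\end{align}

\emph{Slow pieces.} We claim that each slow piece satisfies
\begin{align}
K\int_I|\beta|\,dt\le\int_I|w|^2dt+C|I|\big(\epsilon\sigma^2+\xi^2/\epsilon\big). \label{piece}
\end{align}
Here $\ell\le2\epsilon$, and \eqref{ell} gives $\ell+\sup_I|\tq|\le C(\sigma+\xi)$. If $\sigma+\xi\ge1$, then
\[
\int_I|\beta|\,dt\le\ell\sup_I|\tq|\le C\epsilon(\sigma+\xi)^2,
\]
which implies \eqref{piece}.

Otherwise $|\tq|\le C$ on $I$, and $w$ is Lipschitz in $q^\ast$ on such a region. With the source frozen at the start of $I$, the derivative of $w$ is
\[
(v\cos(b/2)+\omega z/2,\ \omega)=u+\cO\big(|u|(\sigma+\xi)\big).
\]
Hence $|w-\bar w|\le C(\epsilon\sigma+\xi)$ on $I$, for an affine function $\bar w$ with derivative $u$. Let $w_0$ be its value at the midpoint of $I$. We have $2\beta=\det(u,w)+\cO(|u||\tq|^3)$, and $\det(u,\bar w)=\det(u,w_0)$ is constant. The arithmetic--geometric mean inequality gives
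\begin{align}
\frac12\int_I|\det(u,\bar w)|\,dt\le\frac{\ell|w_0|}2\le\frac{\sqrt3}2\Big(|w_0|^2+\frac{\ell^2}{12}\Big)=\frac{\sqrt3}{2|I|}\int_I|\bar w|^2dt . \label{tri}
\end{align}
Replacing $\bar w$ by $w$ at both ends, and including the cubic remainder, produces an error of at most
\[
C(\sigma+\xi)(\epsilon\sigma+\xi)\le C(\epsilon\sigma^2+\xi^2/\epsilon).
\]
Since $K\le2|I|/\sqrt3$, \eqref{piece} follows.

\emph{Fast pieces.} On these, \eqref{ell} gives $\sigma+\xi\ge c\epsilon$. The total duration $T_f$ of the fast pieces that meet $[0,T]$ thus satisfies
\begin{align}
T_f\le C\epsilon^{-2}\sum|I|(\sigma^2+\xi^2). \label{fast}
\end{align}

\emph{Verification.} Define
\[
V(z)=\begin{cases}\kappa^2z^2-z^4/6,&|z|\le\sqrt3\,\kappa,\\ 3\kappa^4/2,&|z|>\sqrt3\,\kappa.\end{cases}
\]
Its derivative is Lipschitz, so It\^o's formula applies. Also $0\le V\le3\kappa^4/2$, $|V'|\le K$ and $|zV'|\le C\kappa^4$. Almost everywhere, $|V''|\le4\kappa^2$ and $\frac12V''\ge\kappa^2-z^2$. By \eqref{ito}, the drift of $V(z)$ is at least
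\[
\kappa^2-z^2-K|\beta|-C\kappa^2|\tq|^2-C\kappa^4 .
\]

Let $\chi(t)$ indicate that $u(t)$ is slow. It is adapted, so $\int_0^T\chi V'(z)\,d\mathcal M$ has mean zero. We use the drift bound on the slow holding intervals. On each fast holding interval, $V$ changes by at most $3\kappa^4/2\le C\kappa h$. These intervals therefore contribute at most $C\kappa T_f$ in absolute value. It follows that
\[
\kappa^2T\le\E\int_0^T\chi\,(z^2+K|\beta|)\,dt+C\kappa^2\,\E\int_0^T|\tq|^2dt+C\kappa\,\E T_f+C\kappa^4(T+1).
\]
Insert \eqref{osc}, \eqref{piece} and \eqref{fast}, divide by $T$, and let $T\to\infty$:
\[
\kappa^2\le(1+C\epsilon+C\kappa\epsilon^{-2})J+C\big(h/\epsilon+\kappa h\epsilon^{-2}+\kappa^4\big).
\]
Since $\epsilon=\kappa^{1/3}$ and $h\asymp\kappa^3$, this proves \eqref{sharp}.

\subsection{An Asymptotically Optimal Periodic Seeker}

Equality holds in \eqref{tri} on the sides of an equilateral triangle centered at the origin. We use this shape to move sideways. Displacements are written in the body frame of the starting pose, with components forward, lateral and heading.

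\begin{lemma}\label{l3}
For each integer $M\ge1$ there is a constant $C_M$ with the following property. Every displacement $d\in\R^3$ of \eqref{uni} can be produced exactly by at most $C_M$ inputs, each held for time $h$, with
\[
\int|q(t)-q(0)|^2dt\le(1+1/M)K|d_2|+C_Mh|d|^2 .
\]
\end{lemma}
\begin{proof}
Take $q(0)=0$. A basic maneuver uses five inputs. With $\alpha=\min\{|d_2|^{1/2},1\}$, turn by $\alpha$, drive $l=d_2/\sin\alpha$, turn by $-\alpha$, drive $d_1-l\cos\alpha$, and turn by $d_3$. Take $l=0$ if $d_2=0$. Its cost is at most $Ch(|d_2|+|d|^2)$, which suffices when $|d|\ge1$.

For $|d|<1$, choose $\rho\ge0$ with $\frac{3\sqrt3}4M\rho^2=|d_2|$. Consider an equilateral triangle with center $0$ and circumradius $\rho$. Let $w=\int u\,dt$ go from $0$ to a vertex, $M$ times around the triangle, and back to $0$, covering one segment per period. Then
\[
\theta=w_2,\qquad x=w_1+\cO_M(\rho^3),\qquad y=\int w_2\,dw_1+\cO_M(\rho^4).
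\]
With the appropriate orientation, the final pose is $(\cO_M(\rho^3),\,d_2+\cO_M(\rho^4),\,0)$. The mean of $|w|^2$ is $\rho^2/2$ on a side and $\rho^2/3$ on a radius. The cost is therefore
\[
h\rho^2\Big(\frac{3M}2+\frac23\Big)+\cO_M(h\rho^4)=\Big(1+\frac4{9M}\Big)K|d_2|+\cO_M(hd_2^2).
\]
The remaining displacement has norm $\cO_M(|d|)$ and lateral part $\cO_M(d_2^2)$. The basic maneuver completes it at cost $\cO_M(h|d|^2)$.
\end{proof}

Fix $M$ and $\lambda\in(0,1)$. Put $s=h^{5/12}$, and let $P$ be the projection onto the segment $\{0\}\times[-1,1]\times\{0\}$. The seeker repeats the following cycle, of length $T_c=h\lceil\lambda\kappa^2/h\rceil$. All displacements are made by Lemma~\ref{l3}.
\begin{enumerate}
\item Read the signal $Q_0$. For $i=1,2,3$, move by $se_i$, read the signal $Q_i$, and retrace the path.
\item Compute $\hat q_i=\kappa^{-1}\big((Q_0-Q_i)/s-s/2\big)$, and move by $d=\kappa(P\hat q-\hat q)$.
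\item Keep $u=0$ until the cycle ends.
\end{enumerate}
The first two steps last $\cO_M(h)$, which is less than $T_c$ for small $h$.

Let $\kappa\bar q$ be the error at the start of a cycle, and let $\zeta(t)$ be the displacement of the source since then. Both are written in the body frame at that start, and we condition on the past at that time. Limits are taken as $h\to0$ with $M$ and $\lambda$ fixed. The symbol $\mathsf o$ denotes a random vector with conditional $L^2$ norm at most $o(1)(1+|\bar q|)$, uniformly in $\bar q$.

\emph{Error recursion.} If $\zeta_i$ is the value of $\zeta$ at the $i$th reading, expanding the quadratic map gives
\[
\kappa(\hat q_i-\bar q_i)=\frac{|\zeta_i|^2/2-(\kappa\bar q+se_i)^\top\zeta_i}{s}.
\]
Each $\zeta_i$ is Gaussian with variance $\cO_M(h)$. Hence the conditional $L^4$ norm of $\hat q-\bar q$ is $\cO_M(h^{1/12})(1+|\bar q|)$. Since $P$ is Lipschitz, the error during the third step is
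\begin{align}
\kappa(P\bar q+\mathsf o)-\zeta(t). \label{rest}
\end{align}
The next body frame differs by a rotation through $d_3=-\kappa\hat q_3$. By H\"older's inequality, this changes the scaled error by another term $\mathsf o$. The next scaled error is thus
\begin{align}
\bar q^{\,+}=P\bar q-\sqrt\lambda\,G+\mathsf o, \label{rec}
\end{align}
where $G=\zeta(T_c)/\sqrt{T_c}$ is a standard Gaussian vector independent of the past. Since $|P\bar q|\le1$, for small $h$ the unconditional means of $|\bar q|^2$ over successive cycles have upper limit at most $C$.

\emph{Cost of a cycle.} In the first two steps, the error is the vehicle's own displacement plus $\kappa\bar q-\zeta(t)$. The expected squared integral of the latter is $\cO_M(\kappa^5)(1+|\bar q|^2)$. By Lemma~\ref{l3}, the squared displacement integrates to $\cO_M(hs)=o(\kappa^4)$ during probing. During the correction it integrates to at most
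\[
\tfrac43(1+1/M)\kappa^4(|\hat q_2|-1)_++\cO_M(\kappa^5)|\hat q|^2 .
\]
We bound the cross terms by Cauchy--Schwarz and use \eqref{rest} for the third step. The conditional mean cost $H$ of the cycle then satisfies
\begin{align}
\frac H{\kappa^4}\le\Big(1+\frac1M\Big)\Big[\frac43(|\bar q_2|-1)_++\lambda|P\bar q|^2\Big]+\frac32\lambda^2+o(1)(1+|\bar q|^2). \label{cost}
\end{align}

\emph{Averaging over cycles.} Define $\bar V$ by $\bar V(0)=\bar V'(0)=0$ and $\bar V''(z)=2(1-z^2)_+$. Then $\bar V\ge0$, both $\bar V$ and $\bar V''$ are Lipschitz, and $|\bar V'|=4/3$ outside $[-1,1]$. Hence
\[
\bar V(\bar q_2)=\bar V((P\bar q)_2)+\tfrac43(|\bar q_2|-1)_+ .
\]
By \eqref{rec} and Taylor's formula, the conditional mean of $\bar V(\bar q_2^{\,+})$ is
\[
\E\bar V(\bar q_2^{\,+})=\bar V((P\bar q)_2)+\lambda(1-|P\bar q|^2)+\cO(\lambda^{3/2})+o(1)(1+|\bar q|).
\]
The bracket in \eqref{cost} therefore equals
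\[
\bar V(\bar q_2)-\E\bar V(\bar q_2^{\,+})+\lambda+\cO(\lambda^{3/2})+o(1)(1+|\bar q|).
\]
Take expectations and sum over cycles. The terms in $\bar V$ telescope. Since $T_c\ge\lambda\kappa^2$,
\[
\limsup_{h\to0}\frac J{\kappa^2}\le\Big(1+\frac1M\Big)\big(1+C\sqrt\lambda\big).
\]
Letting $M\to\infty$ and $\lambda\to0$ sufficiently slowly as $h\to0$ completes the proof. \hfill$\square$

\end{document}
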